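# A proof by contraction of the (r+1)/2 ratio of local search for Minimum labeled spanning trees when each color appears at most r times

Claude

*Autonomous unpublished manuscript*

**Résumé**

Lorsque chaque couleur d'un graphe connexe figure sur au plus $r$ arêtes, la recherche locale qui échange deux couleurs contre une fournit un arbre couvrant dont le nombre de couleurs est au plus $(r+1)/2$ fois l'optimum. Nous redémontrons ce théorème de Monnot par une courte récurrence, fondée sur la contraction d'une couleur. Nous vérifions aussi que la borne est atteinte sur un graphe simple pour tout $r\ge 1$.

**Mots-clés:** Arbre couvrant ; Recherche locale ; Contraction.

**Abstract**

When no color occurs on more than $r$ edges of a connected graph, the local search that trades two colors for one returns a spanning tree with at most $(r+1)/2$ times the optimum number of colors. We prove this theorem of Monnot by a short induction: in a counterexample, some color could be contracted to give a smaller counterexample. We also check that the bound is attained on a simple graph for every $r\ge 1$.

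**Keywords:** Spanning tree; Local search; Contraction.

## 1 Introduction

The subject of this note is the *Minimum Labeled Spanning Tree* problem ($MinLST$). Its input is a connected graph with colored edges, and the task is to choose as few colors as possible whose edges connect all the vertices. The case where each color is carried by at most $r$ edges is written $MinLST_r$. Chang and Leu [2] introduced $MinLST$ and proved it **NP-hard**. Logarithmic ratios for the greedy algorithm are due to Krumke and Wirth [3] and to Wan *et al.* [6]. For $MinLST_r$, Monnot [5, Theorem 2.1] showed that the local search $[2\text{-}OPT]$ has ratio exactly $(r+1)/2$. This result also appears in Brüggemann, Monnot and Woeginger [1], and Lai *et al.* [4] rely on it to analyze evolutionary algorithms.

The only earlier argument known to us is that of [5]. It separates the colors occurring once in a locally optimal tree from the others, cuts the tree at the edges of the former, and bounds their number by an exchange between the resulting subtrees. We prove the same theorem without classifying the colors or cutting the tree. We show only that, in a counterexample, the locally optimal tree has two edges of the same color, and we contract that color.

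The inequality (2.2) below is implicit in [5], and the idea of inserting two equally colored edges of the optimum comes from there too. Our tight instance is a variant of the one in [5]. Contraction of a color already occurs in the greedy algorithm of [3]. As we recall it, the proof in [1] also takes a smallest counterexample and contracts the colors common to the local and global optima, before running the argument of [5]. We have not rechecked the text of [1]. What is added here is the observation that (2.2) can be proved by contraction directly, so that the counting argument is no longer needed.

## 2 Approximation results

Let $G=(V,E)$ be a connected graph with $n$ vertices and let $L:E\to\{1,\dots,q\}$ be its coloring. We allow loops, parallel edges and unused colors. For a set $S$ of colors, $G[S]$ is the graph $(V,L^{-1}(S))$, and $S$ is a *solution* if $G[S]$ is connected. In terms of color sets, the algorithm of [5] reads as follows.

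> $[2\text{-}OPT]$
>
> **Input:** $G$, $L$ and any solution $A$.
>
> As long as a smaller solution can be obtained from $A$ by removing at most two colors and adding at most one, replace $A$ by it.
>
> **Output:** $A$.

There are at most $q$ iterations, each with $O(q^3)$ connectivity tests. A solution $A$ at which the algorithm stops is a *2-local optimum*. Equivalently,

$$|A|\le |S|\quad\text{for every solution } S \text{ with at most one color outside } A. \tag{2.1}$$

Indeed, a move of the algorithm violates (2.1). Conversely, if $S$ violates (2.1), add colors of $A$ to it until $|S|=|A|-1$. Then $|A\setminus S|=|S\setminus A|+1\le 2$, so the algorithm can move to $S$.

**Theorem 2.1** (Monnot [5]) *Let $r\ge1$. On any instance of $MinLST_r$ and from any initial solution, $[2\text{-}OPT]$ returns at most $\frac{r+1}{2}$ times the optimum number of colors. Equality holds for some simple graph and some initial solution.*

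**Proof:** We claim that, in any connected colored graph, a 2-local optimum $A$ and a solution $O$ satisfy

$$2|A|\le n-1+|O|. \tag{2.2}$$

This gives the ratio, because in $MinLST_r$ the connected graph $G[O]$ has at most $r|O|$ edges, whence $n-1\le r|O|$.

Take a counterexample to (2.2) with $n$ minimum, and let $T$ be a spanning tree of $G[A]$. Applied to the colors of $T$, (2.1) gives $|A|\le n-1$. As (2.2) fails, $|O|<n-1$, so a spanning tree of $G[O]$ has two edges of the same color. Complete this two-edge forest to a spanning tree with $n-3$ edges of $T$. The new tree has at most $n-2$ colors, at most one of them outside $A$, so $|A|\le n-2$ by (2.1). Hence $T$ also has two edges of the same color, say $a\in A$.

Contract all edges of color $a$. The resulting graph $G'$ has at most $n-2$ vertices, and $S$ is a solution of $G'$ exactly when $S\cup\{a\}$ is a solution of $G$. Thus $O$ and $A'=A\setminus\{a\}$ are solutions of $G'$. Moreover, $A'$ is a 2-local optimum: if a solution $S$ of $G'$ has at most one color outside $A'$, then (2.1) applied to $S\cup\{a\}$ gives $|A|\le|S|+1$. By the minimality of $n$,

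$$2(|A|-1)\le n-3+|O|.$$

This is (2.2), a contradiction.

We turn to equality. For $r=1$, a single edge will do. For $r\ge2$, take the simple graph on the $2r+1$ vertices $v,x_1,\dots,x_r,y_1,\dots,y_r$ with the following edges.

| Color | Edges |
|---|---|
| $i$, for $1\le i\le r-1$ | $x_ix_{i+1}$ and $y_iy_{i+1}$ |
| $r$ | $vy_1$ |
| $r+1$ | $y_rx_1$ |
| $\alpha$ | $vx_1,\dots,vx_r$ |
| $\beta$ | $x_1y_1,\dots,x_ry_r$ |

Each color has at most $r$ edges, so no single color is a solution. Since $\{\alpha,\beta\}$ is a solution, the optimum is 2. Let $A=\{1,\dots,r+1\}$. The graph $G[A]$ is the path $v,y_1,\dots,y_r,x_1,\dots,x_r$, so $A$ is a solution and none of its proper subsets is.

Each of $G[\{\alpha\}]$ and $G[\{\beta\}]$ has $r+1$ components, and any color of $A$ links at most one pair of them. This needs checking only for the colors $i\le r-1$, which have two edges. For $\alpha$, the edge $x_ix_{i+1}$ lies inside a component. For $\beta$, both edges link $\{x_i,y_i\}$ to $\{x_{i+1},y_{i+1}\}$. A solution containing exactly one of $\alpha,\beta$ therefore needs at least $r$ further colors. So $A$ satisfies (2.1), and the algorithm started at $A$ returns $r+1$ colors. $\qquad\square$

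We close the section by comparing the two proofs. With $k$ the number of colors occurring once in $T$, the proof in [5] establishes $2|A|\le n-1+k$ and $k\le|O|$ separately. For the second bound, the exchange must remove two of the $k$ distinguished edges. Two equally colored edges running between subtrees do not always achieve this, since they may link the same two subtrees. A complete argument has to select them so that they still form a forest when the $k+1$ subtrees are contracted.

The proof above has no parameter $k$, no subtrees and no such selection. Any two equally colored edges of a spanning tree of $G[O]$ can be used, and it does not matter which edges of $T$ they displace. The cost is the reformulation (2.1) and the one-sentence check that it survives contraction.

As for tightness, the instance of [5] has parallel edges when $r=2$, whereas the variant above is simple for all $r\ge2$.

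## 3 Conclusion

The ratio of $[2\text{-}OPT]$ follows from one induction, whose only tools are the pigeonhole principle and the completion of a forest to a spanning tree. The parameter $r$ enters only through $n-1\le r|O|$. The same proof therefore gives the ratio $(r+1)/2$ on any connected multigraph in which every one-colored forest has at most $r$ edges. We have not revisited the other results of [5], on APX-completeness and on lists of colors.
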